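\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\din}{in}
\DeclareMathOperator{\dout}{out}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Short Proof of Distributed Community Detection in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Fathi, Molla and Pandurangan (2019) states that a distributed algorithm can find the $r$ blocks of a planted partition graph $G_{npq}$ exactly, in $O(r\log^4 n)$ CONGEST rounds, when $q=o(p/(r\log(n/r)))$. We give a short proof that uses only the Chernoff bound, the conductance bound for mixing, and the stability of the Cauchy distribution.

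The proof rests on a different algorithm. Nodes repeatedly average Cauchy random numbers and keep the edges whose endpoints come to agree. This finds all blocks at once in $O(\log^2 n)$ rounds, without knowledge of $p$, $q$ or $r$. The original density hypothesis, $p=\Omega(\log n/n)$, must be read as $p=\Omega(r\log n/n)$. The two agree for fixed $r$, and we show that for growing $r$ the theorem is false without this correction.
\end{abstract}

\section{Introduction}
In the planted partition model, a graph consists of $r$ random blocks joined by comparatively few random edges. The distributed community detection problem asks each node to learn which block it belongs to by exchanging short messages with its neighbors.

Fathi, Molla and Pandurangan \cite[Theorems 5 and 6]{FMP} state the following for $p=\Omega(\log n/n)$ and $q=o(p/(r\log(n/r)))$. There is a distributed algorithm that, with probability at least $1-1/n$, computes the block of a given node in $O(\log^4 n)$ rounds with $\tilde O(\frac{n^2}{r}(p+q(r-1)))$ expected messages. It computes all blocks at $r$ times this cost.

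Their guiding idea, which we keep, is that a random walk mixes in its own block before it escapes. Their algorithm, CDRW, follows the largest set on which the walk has mixed and stops when this set ceases to grow. The analysis must therefore describe that set at every intermediate time. It draws on Friedman's second eigenvalue theorem \cite{Fri}, estimates for balls in random graphs \cite{CL}, and two lemmas on local mixing \cite{MP}. It also treats the graph as regular, and the algorithm needs the conductance of the graph.

\subsection{Our Contributions}
We prove the theorem without any of these ingredients. Instead of searching for a set, we test each edge, by asking whether the walks from its two endpoints have nearly the same distribution. Two observations make this easy to analyze.

First, the edges between blocks are independent of the edges inside blocks. Once the latter are fixed, the escape of a walk is bounded by a \emph{linear} function of the former. One Chernoff bound then controls the walks from \emph{all} nodes, so there are no exceptional nodes to repair afterwards.

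Second, if nodes average Cauchy random numbers, the difference across an edge is again Cauchy. Its scale is exactly the $L_1$ distance between the two walks, so the test has a fixed threshold and needs no global computation.

The result (Theorem~\ref{thm:main}) finds all blocks in $O(\log^2 n)$ rounds, within the message bound that \cite{FMP} gives for one block. Two points about its relation to \cite{FMP} should be stated plainly.

\begin{itemize}
\item We assume $p\ge c\,r\ln n/n$, where any constant $c>2$ gives success probability $1-1/n$. For fixed $r$ this is the original hypothesis with an explicit constant, and no constant below $2$ works. For growing $r$ the factor $r$ is necessary, because otherwise the blocks contain isolated nodes. Section~\ref{sec:nec} proves both claims. The hypothesis on $q$ is unchanged.
\item The theorem asserts that an algorithm exists, and this is what we prove. We do not prove that CDRW is such an algorithm. As printed, CDRW tries only set sizes on a geometric grid, so it cannot return a block exactly when $n/r$ is off the grid.
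\end{itemize}

\subsection{Model, Definitions, and Preliminaries}
\subsubsection{Graph Model}
The $n$ nodes of $G=G_{npq}$ are split by a hidden, uniformly random partition into $r$ blocks of size $N=n/r$. Pairs become edges independently, with probability $p$ within a block (\emph{internal} edges) and $q$ between blocks (\emph{crossing} edges). Node $v$ has $\din(v)$ internal and $\dout(v)$ crossing edges. Put
\[
d=pN,\qquad b=q(n-N)=\E\dout(v).
\]
We fix constants $c>1$ and $0<\gamma<c-1$. Except in Section~\ref{sec:nec}, we assume
\begin{equation}\label{eq:hyp}
d\ge c\ln n,\qquad q=o\!\left(\frac{p}{r\log N}\right).
\end{equation}
Hence $N\ge\ln n$ and $b\le qrN=o(d/\log N)$. The parameters $p,q,r$ may depend on $n$, and $n$ is sufficiently large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$ and $\gamma$.

\subsubsection{Distributed Computing Models}
In the \textbf{CONGEST model}, the network is $G$, and in each synchronous round a node may send $O(\log n)$ bits to each neighbor. Nodes know $n$ and have private randomness and distinct $O(\log n)$-bit IDs. An algorithm \emph{computes all blocks} if two nodes output the same label exactly when they share a block. It \emph{computes the block of $s$} if every node decides correctly whether it shares a block with $s$.

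In the \textbf{$k$-machine model} \cite{KNPR}, each node, with its incident edges, is placed on a random one of $k$ machines. Each pair of machines may exchange $O(\log n)$ bits per round. The notation $\tilde O$ hides polylogarithmic factors and additive terms.

\subsection{Random Walk Preliminaries and Standard Tools}
The \emph{lazy walk} on a graph stays put with probability $1/2$ and otherwise moves to a uniform neighbor. For a transition matrix $Q$, the row vector $Q^t_u$ is the distribution after $t$ steps from $u$. The volume $\vol(S)$ is the sum of the degrees in $S$. The \emph{conductance} $\Phi$ is the minimum of $|E(S,\bar S)|/\min\{\vol(S),\vol(\bar S)\}$ over nonempty proper subsets $S$ of the nodes. We use three textbook facts.

\begin{fact}[Chernoff bound; see \cite{DP}]\label{f:ch}
Let $X$ be a sum of independent random variables with values in $[0,w]$, and let $\mu=\E X$.
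\begin{enumerate}
\item[(a)] For $a>0$, $\Pr[X\ge a]\le(e\mu/a)^{a/w}$.
\item[(b)] For $w=1$ and $0<\alpha<1$,
\[
\Pr[X\le\alpha\mu]\le e^{-(1-\alpha\ln(e/\alpha))\mu}.
\]
\end{enumerate}
\end{fact}

\begin{fact}[Sinclair and Jerrum \cite{SJ}; see {\cite[Ch.~12--13]{LP}}]\label{f:mix}
Let $Q$ be the lazy walk on a connected graph of conductance $\Phi$, and let $\pi$ be the distribution proportional to the degrees. For all nodes $u,v$ and all $t\ge0$,
\[
|Q^t_u(v)-\pi(v)|\le\sqrt{\deg(v)/\deg(u)}\;(1-\Phi^2/8)^t .
\]
\end{fact}

\begin{fact}[Cauchy stability; see \cite{Ind}]\label{f:cau}
A standard Cauchy variable $Z$ satisfies $\Pr[|Z|\le z]=\frac2\pi\arctan z$ for $z\ge0$. If $Z_1,\dots,Z_n$ are independent copies of $Z$ and $a\in\mathbb R^n$, then $\sum_i a_iZ_i$ has the distribution of $\|a\|_1Z$.
\end{fact}

\section{Related Works}
Becchetti et al.\ \cite{FYP} showed that averaging random $\pm1$ values detects communities. Their spectral analysis gives exact recovery in regular clustered graphs and approximate recovery in $G_{npq}$ with two blocks. Later work \cite{AWYM} compares nodes across independent parallel runs, as we do. Sun and Zanetti \cite{SZ} diffuse mass from random seeds and recover several clusters up to a vanishing fraction of the volume, under a gap assumption that grows polynomially with the number of clusters.

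Mukherjee and Zhang \cite{MZ} obtain exact recovery by comparing rows of a power of the centered adjacency matrix. Li, Peng and Zhu \cite{LPZ} implement this in the massively parallel model. These results allow $q$ much closer to $p$, but they need $d\ge r\operatorname{polylog} n$ and an entrywise analysis of powers of random matrices. None of the results above covers exact recovery throughout the range~\eqref{eq:hyp}.

The parts of our algorithm have clear precedents. Harel and Koren \cite{HK} identify separating edges by comparing the walks from their endpoints. Chen and Safro \cite{CS} measure the strength of an edge by averaging random values and taking the difference across it. Estimating an $L_1$ distance from the median of Cauchy projections is due to Indyk \cite{Ind}.

Comparing a walk with a block diagonal one is also standard. The usual estimates either charge every step the worst one-step escape probability (see \cite{Cow}), which is too costly at logarithmic degree, or hold only for most starting nodes \cite{ST}. What we add is a bound for every starting node (Lemma~\ref{lem:leak}) and a local stopping rule that turns these parts into exact recovery.

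\section{Algorithm for Community Detection}
\noindent\textbf{Outline of the Algorithm.}
Each node holds a vector of Cauchy random numbers and repeatedly averages it with those of its neighbors. The vectors become close across all internal edges before they become close across any crossing edge. A node does not know when this happens, since it does not know $N$. It therefore waits until nearly all of its edges are close, and marks those edges. The communities are the components of the marked graph.

\smallskip
\noindent\textbf{Algorithm in Detail.}
Algorithm~\ref{alg} has two parameters, $\delta=\eps/20$ and $L=\lceil B\ln n\rceil$. Here $\eps$ is the constant of Lemma~\ref{lem:exp} and $B$ is a sufficiently large constant. Both depend only on $c$ and $\gamma$. An isolated node simply outputs its own ID.

To respect the bandwidth, initial values are clipped to $[-n^{c+1},n^{c+1}]$, and every stored value is rounded toward zero to a multiple of $1/n$. Each coordinate then fits in $O(\log n)$ bits.

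\begin{algorithm}[t]
\caption{\textsc{Cauchy-Averaging} (code for node $u$)}\label{alg}
\begin{algorithmic}[1]
\State Draw $x_0(u)\in\mathbb R^L$ with independent standard Cauchy coordinates.
\For{$t=0,1,\dots,L$}
\State Send $x_t(u)$ to all neighbors.
\State Call an edge $uv$ \emph{close at time $t$} if more than $L/2$ coordinates of $x_t(u)-x_t(v)$ lie in $[-1,1]$.
\If{$t$ is the first time at which at least $(1-\delta)\deg(u)$ edges at $u$ are close}
\State Mark the edges at $u$ that are close at time $t$.
\EndIf
\State $x_{t+1}(u)\gets\frac12x_t(u)+\frac1{2\deg(u)}\sum_{v\sim u}x_t(v)$.
\EndFor
\State Report each mark to the other endpoint. Let $H$ be the graph of edges marked by at least one endpoint.
\State For $L$ rounds, send along $H$ the smallest ID seen so far, starting with $u$'s own. Output the smallest ID seen.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We fix the partition and expose the randomness in three stages: the internal edges, the crossing edges, and the initial values. Each stage takes one lemma, and the remaining step is deterministic.

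\smallskip
\noindent\textbf{On $G_{Np}$ Graphs.}
Each block is a random graph $G_{Np}$, and the usual union bound shows that it expands.

\begin{lemma}\label{lem:exp}
There is a constant $0<\eps<1/2$ such that, with probability $1-o(n^{-\gamma})$,
\begin{enumerate}
\item[(i)] $\din(v)\le8d$ for every node $v$;
\item[(ii)] $|E(S,C\setminus S)|\ge\eps d|S|$ for every block $C$ and every $S\subset C$ with $|S|\le N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{f:ch}(a), (i) fails with probability at most $n(e/8)^{8d}\le ne^{-8d}\le n^{1-8c}$.

For (ii), choose $0<\eta<1/2$ with $c':=(1-\eta)^2c>1+\gamma$. Then choose $0<\alpha<1$ with $\alpha\ln(e/\alpha)\le\eta$, and put $\eps=\alpha/2$. If $|S|=j\le N/2$, then $|E(S,C\setminus S)|$ is binomial with mean $\mu=dj(1-j/N)\ge dj/2$. By Fact~\ref{f:ch}(b), $S$ violates (ii) with probability at most $e^{-(1-\eta)\mu}$. This is at most $n^{-c'j}$ if $j\le\eta N$, and at most $e^{-\eta dN/4}$ otherwise. So (ii) fails with probability at most
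\[
\sum_{j\ge1}n^{j}n^{-c'j}+r2^Ne^{-\eta dN/4}.
\]
The sum is $O(n^{1-c'})=o(n^{-\gamma})$. The last term is $n^{-\omega(1)}$, since $r\le n$, $N\ge\ln n$ and $d\to\infty$.
\end{proof}

Fix internal edges satisfying (i) and (ii), and let $Q$ be the lazy walk that uses only these edges. Put $A=8/\eps$. Taking $|S|=1$ in (ii) gives $\eps d\le\din(v)\le8d$. Hence the stationary distribution $\pi_C$ of a block $C$ satisfies $\pi_C(v)\le A/N$. By (i) and (ii), each block has conductance at least $1/A$. So for $u,v\in C$, Fact~\ref{f:mix} gives
\[
|Q_u^t(v)-\pi_C(v)|\le A\bigl(1-1/(8A^2)\bigr)^t .
\]
Let $T=\lceil8A^2\ln(10AN)\rceil=O(\log N)$. Summing this bound over $v$, and separately over $t$, we get
\begin{gather}
\|Q^T_u-\pi_C\|_1\le1/10,\label{eq:mix}\\
g_u(v):=\sum_{t=0}^{T-1}Q_u^t(v)\le\frac{AT}{N}+8A^3=O(1).\label{eq:green}
\end{gather}

\noindent\textbf{On $G_{npq}$ Graphs.}
Now expose the crossing edges, and let $P$ be the lazy walk on $G$. By \eqref{eq:green}, the walk $Q$ visits each node only $O(1)$ times in expectation before time $T$. No single crossing edge can therefore have much effect, and their total effect is concentrated.

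\begin{lemma}\label{lem:leak}
With probability $1-n^{-\omega(1)}$, every node $u$ satisfies $\dout(u)\le\delta\din(u)$ and
\[
\|P^t_u-Q^t_u\|_1\le\delta\quad\text{for all }t\le T.
\]
\end{lemma}
\begin{proof}
For $u$ in a block $C$, define
\[
X_u=\sum_{v\in C}\frac{g_u(v)}{\din(v)}\,\dout(v).
\]
The coefficients depend only on the internal edges, and each crossing edge has at most one endpoint in $C$. Thus $X_u$ is a weighted sum of independent edge indicators. By \eqref{eq:green}, the weights are at most some $w=O(1/d)$. Since $\sum_vg_u(v)=T$, we have $\E X_u\le Tb/(\eps d)=o(1)$. Fact~\ref{f:ch}(a) gives
\[
\Pr[X_u\ge\delta]\le(o(1))^{\Omega(d)}=n^{-\omega(1)}.
\]
By a union bound we may assume that $X_u<\delta$ for all $u$. The first claim follows because $g_u(u)\ge1$.

For the second claim, row $v$ of $P-Q$ has $L_1$ norm $\dout(v)/\deg(v)$, and
\[
P^t-Q^t=\sum_{i=0}^{t-1}Q^i(P-Q)P^{t-1-i}.
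\]
Multiplying a row vector by $P$ does not increase its $L_1$ norm. So for $t\le T$,
\[
\|P^t_u-Q^t_u\|_1\le\sum_{i=0}^{t-1}\sum_{v\in C}Q^i_u(v)\frac{\dout(v)}{\deg(v)}\le X_u.\qedhere
\]
\end{proof}

Next fix $G$ and expose the initial values. Write $\rho_t(u,v)=\|P^t_u-P^t_v\|_1$.

\begin{lemma}\label{lem:test}
With probability $1-o(n^{-\gamma})$, the following holds for all edges $uv$ and all $t\le L$. The edge is close at time $t$ if $\rho_t(u,v)\le1/2$, and it is not close at time $t$ if $\rho_t(u,v)\ge9/5$.
\end{lemma}
\begin{proof}
Some initial value is clipped with probability at most $nL\cdot n^{-c-1}=o(n^{-\gamma})$. Otherwise every stored value is within $(L+1)/n=o(1)$ of its exact value, because averaging does not increase the largest error.

In exact arithmetic $x_t=P^tx_0$. By Fact~\ref{f:cau}, the coordinates of $x_t(u)-x_t(v)$ are then independent copies of $\rho_t(u,v)Z$. Also $\Pr[|Z|\le\sqrt3]=\Pr[|Z|\ge1/\sqrt3]=2/3$. So, with probability at least $2/3$, a given coordinate has absolute value at most $\sqrt3/2<0.9$ in the first case, and at least $9/(5\sqrt3)>1.03$ in the second. These margins absorb the rounding errors.

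By Fact~\ref{f:ch}(b) with $\alpha=3/4$, more than $L/2$ coordinates behave in this way, except with probability at most $e^{-L/50}$. For $B\ge50(c+2)$, the union bound over edges and times is at most $(L+1)n^{-c}=o(n^{-\gamma})$.
\end{proof}

\begin{lemma}\label{lem:H}
If the conclusions of Lemmas~\ref{lem:exp}--\ref{lem:test} hold, then the components of $H$ are the blocks, and each has diameter $O(\log N)$.
\end{lemma}
\begin{proof}
Take $B$ large enough that $L\ge T$. If $uv$ is a crossing edge, then $Q^t_u$ and $Q^t_v$ have disjoint supports, so $\rho_t(u,v)\ge2-2\delta\ge9/5$ for $t\le T$. If $uv$ is internal, then \eqref{eq:mix} gives $\rho_T(u,v)\le1/5+2\delta\le1/2$. Hence no crossing edge is close at any time up to $T$, and every internal edge is close at time $T$.

Since $\dout(u)\le\delta\deg(u)$, every node $u$ does its marking by time $T$. Therefore $H$ contains no crossing edge. Moreover, $H$ omits at most $\delta\deg(u)\le9\delta d\le\eps d/2$ edges at $u$.

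Let $S$ be a subset of a block $C$ with $|S|\le N/2$. By Lemma~\ref{lem:exp}(ii), at least $\eps d|S|/2$ edges of $H$ join $S$ to $C\setminus S$. By Lemma~\ref{lem:exp}(i), they reach at least $\eps|S|/16$ nodes. So a ball in $H$ grows by a factor of at least $1+\eps/16$ per step until it has more than $N/2$ nodes, which takes $O(\log N)$ steps. Any two such balls in one block intersect.
\end{proof}

For large $B$ this diameter is at most $L$, so every node outputs the smallest ID in its block.

\smallskip
\noindent\textbf{Complexity in the CONGEST Model.}
Sending a vector takes $L$ rounds, so the algorithm takes $(L+1)L+1+L=O(\log^2n)$ rounds. Each round uses at most $2|E|$ messages, and the expectation of $2|E|$ is at most $n(d+b)=\frac{n^2}{r}(p+q(r-1))$. Adding the failure probabilities of Lemmas~\ref{lem:exp}--\ref{lem:test} proves our main result.

\begin{theorem}\label{thm:main}
Fix $c>1$ and $0<\gamma<c-1$. Let $G_{npq}$ have $r$ blocks, with $p\ge c\,r\ln n/n$ and $q=o(p/(r\log(n/r)))$. Algorithm~\ref{alg} computes all blocks with probability $1-o(n^{-\gamma})$. It takes $O(\log^2n)$ rounds and sends $O(\frac{n^2}{r}(p+q(r-1))\log^2n)$ messages in expectation.
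\end{theorem}

\begin{corollary}[{\cite[Theorems 5 and 6]{FMP}}, with the corrected density condition]
Under the same hypotheses with $c>2$, both the block of a given node $s$ and the set of all blocks can be computed with probability at least $1-1/n$, in $O(\log^2n)$ rounds and with $\tilde O(\frac{n^2}{r}(p+q(r-1)))$ expected messages.
\end{corollary}
\begin{proof}
Take $\gamma=1$. To single out its own block, $s$ floods a token along $H$ for $L$ further rounds.
\end{proof}

\subsection{Complexity in the $k$-machine Model}
Consider a CONGEST algorithm with polylogarithmically many rounds and $M$ messages, on a graph of maximum degree $\Delta$. The Conversion Theorem \cite[Theorem 4.1(a)]{KNPR} simulates it on $k$ machines in $\tilde O(M/k^2+\Delta/k)$ rounds with high probability. Lemmas~\ref{lem:exp} and~\ref{lem:leak} give $\Delta\le9d$, and hence $M=\tilde O(nd)$. All blocks are therefore found in $\tilde O(nd/k^2+d/k)$ rounds. The first term is smaller than in \cite{FMP} by a factor of $r$.

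\section{Necessity of the Density Condition}\label{sec:nec}
This section is not used in the proof above. It shows that our reading of the hypothesis on $p$ is forced.

\begin{proposition}\label{prop:nec}
Let $r,N\ge2$, $q=0$ and $p\le1/2$. Suppose that some algorithm, even a centralized one, finds the block of a given node $s$ with probability at least $1-1/n$. Then $d\ge(1-p)\ln(n/6)$.
\end{proposition}
\begin{proof}
A node is isolated with probability $\theta=(1-p)^{N-1}\ge e^{-d/(1-p)}$, so it suffices to show $\theta\le6/n$. Suppose not. Let $I$ count the isolated nodes outside the block of $s$, so that $\mu=\E I\ge n\theta/2\ge1$. Two given nodes are both isolated with probability at most $2\theta^2$. Hence $\E I^2\le\mu+2\mu^2\le3\mu^2$, and $\Pr[I>0]\ge1/3$ by Cauchy--Schwarz. By independence, the event $F$ that $s$ is isolated and $I>0$ has probability at least $\theta/3$.

Fix the graph and the algorithm's coins, and thus its answer $S$. Given a partition for which $F$ holds and $S$ is right, exchange $s$ with the first isolated node outside $S$. This map is injective, and it produces an equally likely partition for which $S$ is wrong. So the algorithm errs with probability at least $\Pr[F]/2\ge\theta/6>1/n$, a contradiction.
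\end{proof}

For example, $r=\sqrt n$, $q=0$ and $p=K\ln n/n$ satisfy the printed hypotheses of \cite{FMP} for every constant $K>0$. Here $d\to0$, so no algorithm succeeds. In the remaining case $p>1/2$, the standing assumption $N\ge\log n$ of \cite{FMP} already gives $d=\Omega(\log n)$.

The constant $2$ cannot be lowered in the CONGEST model. Fix $r\ge2$ and $c>1$, and let $q=0$ and $d=c\ln n$, so that $\theta=n^{-c+o(1)}$. An isolated node $v\ne s$ receives no messages, and it shares a block with $s$ with probability $(N-1)/(n-1)\to1/r$. So $v$ is isolated and decides wrongly with probability at least $(1/r-o(1))\theta$. By Bonferroni's inequality, some node errs with probability at least
\[
(1/r-o(1))\,n\theta-n^2\theta^2=n^{1-c+o(1)}.
\]
This exceeds $1/n$ when $c<2$.

\section{Conclusion}
Exact distributed recovery in the range of \cite{FMP} follows from the expansion of the blocks, one weighted Chernoff bound over the crossing edges, and a Cauchy test on each edge. The hypothesis on $q$ is used once, to make $Tb/d$ small in Lemma~\ref{lem:leak}. It would be interesting to find an equally short argument when $b/d$ is a small constant, where a walk in a sparse graph typically leaves its block before it mixes there.

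\end{document}
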